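# A SHORT PROOF THAT THE VECTOR-VALUED IMPLICIT LAGRANGIAN IS A SMOOTH C-FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong, Tunçel and Xiu extended the implicit Lagrangian of Mangasarian and Solodov to a vector-valued function on a Euclidean Jordan algebra. Their main result states that, for every positive parameter $\alpha\ne1$, this function is a continuously differentiable complementarity function for the symmetric cone and has a strongly semismooth Jacobian. We give a short and elementary proof of this result. The complementarity property is read off from one identity, obtained by completing two squares, which treats $\alpha>1$ and $\alpha<1$ together. Smoothness follows from the relation $x_+\circ x_-=0$ and positive homogeneity. Neither gap functions nor the differential calculus of Löwner operators is used.

**Keywords:** Symmetric cone complementarity problem, Jordan algebra, Implicit Lagrangian, C-function, Strong semismoothness.

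**AMS Subject Classification:** 26B05, 65K05, 90C33

**Abbreviated Title:** A Short Proof for the Implicit Lagrangian

## 1 Introduction

Consider a Euclidean Jordan algebra $\mathcal J$ with product $\circ$, identity $e$ and cone of squares $K$. Given $F:\mathcal J\to\mathcal J$, the symmetric cone complementarity problem (SCCP) asks for $x$ such that $x$ and $y=F(x)$ satisfy

$$x\in K,\quad y\in K,\quad \langle x,y\rangle=0. \tag{1.1}$$

A map $\mathcal J\times\mathcal J\to\mathcal J$ whose zeros are exactly the pairs (1.1) is called a *C-function*. Such a map turns SCCP into a system of equations.

Mangasarian and Solodov (1993) introduced the *implicit Lagrangian* as a merit function over the nonnegative orthant. It was carried over to generalized complementarity problems by Tseng, Yamashita and Fukushima (1996), to variational inequalities by Peng (1997), and to semidefinite problems by Tseng (1998). Kong, Tunçel and Xiu (2008) defined the vector-valued version

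$$\Phi_\alpha(x,y):=x\circ y+\frac1{2\alpha}\Big\{[(x-\alpha y)_+]^2-x^2+[(y-\alpha x)_+]^2-y^2\Big\},\qquad \alpha>0,\ \alpha\ne1, \tag{1.2}$$

where $(\cdot)_+$ is the projection onto $K$. Their main result, Theorems 3.2 and 3.4 of that paper, says that $\Phi_\alpha$ is a continuously differentiable C-function with a strongly semismooth Jacobian.

The earlier proofs of the C-function property that we know are variational. Kong, Tunçel and Xiu write $\Phi_\alpha$ as a difference of two regularized gap functions. They test one of the underlying minimization problems at the solution of the other, separately for $\alpha>1$ and $\alpha<1$. They then invoke the characterization of (1.1) by the projection residual. For the converse they diagonalize $x$ and $y$ simultaneously. A shorter route goes through the bound of the real-valued function by the projection residual (Tseng, Yamashita and Fukushima 1996, Peng 1997). It still needs a variational estimate for $\alpha>1$, the residual characterization, and a reduction of $\alpha<1$ to $\alpha>1$. For smoothness, Kong, Tunçel and Xiu rely on the theory of Löwner operators of Sun and Sun (2008).

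We replace the variational argument by an identity. With $u=x-\alpha y$ and $v=y-\alpha x$,

$$2\alpha(\alpha^2-1)\,\Phi_\alpha(x,y)=(\alpha u_++v_-)^2+(\alpha v_++u_-)^2+2\alpha\,(u_+\circ v_++u_-\circ v_-).$$

Every term on the right has a nonnegative inner product with $e$. So $\Phi_\alpha=0$ forces both squares to vanish, and this gives $x=u_+$ and $y=v_+$. We have not found this identity in the literature.

Section 2 lists the textbook facts that we use. In Section 3 we prove the identity and the C-function property, and then give a direct proof of the smoothness assertions. In Section 4 we deduce the basic properties of the real-valued implicit Lagrangian. Section 5 contains closing remarks.

**Notation:** $L(x)$ is the operator $h\mapsto x\circ h$, and $x_+^2$ means $(x_+)^2$. The Jacobian of a map $H$ is $H'$, and its Clarke generalized Jacobian is $\partial H$. We fix $\kappa$ such that $\|a\circ b\|\le\kappa\|a\|\|b\|$ for all $a,b\in\mathcal J$.

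## 2 Preliminaries

Our reference for Jordan algebras is Faraut and Korányi (1994). The space $\mathcal J$ is finite-dimensional, the product is bilinear and commutative, and $\langle a\circ b,c\rangle=\langle a,b\circ c\rangle$. In particular $\langle e,a\circ b\rangle=\langle a,b\rangle$. The cone $K$ is self-dual, so $\langle a,b\rangle\ge0$ whenever $a,b$ both lie in $K$ or both lie in $-K$.

Each $x$ has a spectral decomposition $x=\sum_i\lambda_ic_i$ in a Jordan frame $\{c_i\}$, and a real function $f$ acts on it by $f(x):=\sum_if(\lambda_i)c_i$. The functions $\max\{t,0\}$, $\min\{t,0\}$, $|t|$ and $\operatorname{sgn}t$ define $x_+$, $x_-$, $|x|$ and $\operatorname{sgn}x$. Thus $x_+\in K$, $x_-\in-K$, and

$$x=x_++x_-,\qquad |x|=x_+-x_-,\qquad x_+\circ x_-=0. \tag{2.1}$$

It follows that $\langle x_+,x_-\rangle=0$ and $x^2=x_+^2+x_-^2$.

The next lemma is the classical uniqueness and nonexpansiveness of the decomposition of Moreau (1962).

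**Lemma 2.1** *Let $a\in K$, $b\in-K$ and $\langle a,b\rangle=0$. Then every $w\in\mathcal J$ satisfies*

$$\|w_+-a\|^2+\|w_--b\|^2\le\|w-a-b\|^2.$$

*In particular, $(a+b)_+=a$ and $(a+b)_-=b$.*

**Proof.** The right side minus the left side equals $2\langle w_+-a,\,w_--b\rangle=-2\langle w_+,b\rangle-2\langle a,w_-\rangle\ge0$. $\square$

The remaining two facts are needed only for smoothness.

The first is the *Peirce decomposition* (Faraut and Korányi 1994, Theorem IV.2.1). A Jordan frame $\{c_i\}$ splits $\mathcal J$ into an orthogonal direct sum of subspaces $J_{ij}$ $(i\le j)$, with $c_i\in J_{ii}$, such that

$$L\Big(\sum_k\mu_kc_k\Big)\ \text{ acts on } J_{ij} \text{ as multiplication by }\ \tfrac12(\mu_i+\mu_j). \tag{2.2}$$

The second is a chain rule. A locally Lipschitz map $H$ between finite-dimensional spaces is *strongly semismooth at $x$* if it is directionally differentiable at $x$ and

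$$H(x+h)-H(x)-Vh=O(\|h\|^2)\quad\text{as }h\to0,\ \text{ uniformly in }V\in\partial H(x+h).$$

Maps of class $C^2$ have this property, and so does a tuple of maps that each have it. If $H_1$ is strongly semismooth at $x$ and $H_2$ is strongly semismooth at $H_1(x)$, then their composition is strongly semismooth at $x$ (Fischer 1997, Theorem 19).

## 3 Vector-Valued Implicit Lagrangian

From now on, $\alpha>0$ with $\alpha\neq1$ is fixed. For $x,y\in\mathcal J$ we write $u:=x-\alpha y$ and $v:=y-\alpha x$, so that

$$u+\alpha v=(1-\alpha^2)x,\qquad v+\alpha u=(1-\alpha^2)y. \tag{3.1}$$

**Proposition 3.1** *For all $x,y\in\mathcal J$,*

$$2\alpha(\alpha^2-1)\,\Phi_\alpha(x,y)=(\alpha u_++v_-)^2+(\alpha v_++u_-)^2+2\alpha\,(u_+\circ v_++u_-\circ v_-). \tag{3.2}$$

**Proof.** Definition (1.2) reads $2\alpha\Phi_\alpha=u_+^2+v_+^2-x\circ u-y\circ v$. Multiply by $\alpha^2-1$, and use (3.1) and then (2.1):

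$$
\begin{aligned}
2\alpha(\alpha^2-1)\Phi_\alpha&=(\alpha^2-1)(u_+^2+v_+^2)+u^2+v^2+2\alpha\,u\circ v\\
&=\alpha^2u_+^2+v_-^2+\alpha^2v_+^2+u_-^2+2\alpha\,(u_++u_-)\circ(v_++v_-).
\end{aligned}
$$

The terms $2\alpha\,u_+\circ v_-$ and $2\alpha\,u_-\circ v_+$ complete the two squares in (3.2). $\square$

**Theorem 3.2** *Let $\alpha>0$, $\alpha\neq1$ and $x,y\in\mathcal J$. The following are equivalent:*

(a) $x\in K$, $y\in K$ *and* $\langle x,y\rangle=0$;

(b) $x\in K$, $y\in K$ *and* $x\circ y=0$;

(c) $\Phi_\alpha(x,y)=0$.

**Proof.** Assume (a). Lemma 2.1 gives $u_+=x$, $u_-=-\alpha y$ and $v_+=y$. Hence $x\circ y=-\alpha^{-1}u_+\circ u_-=0$, and (1.2) vanishes. So (a) implies (b) and (c). Taking the inner product with $e$ shows that (b) implies (a).

Assume (c). The inner product of (3.2) with $e$ is

$$0=\|\alpha u_++v_-\|^2+\|\alpha v_++u_-\|^2+2\alpha\langle u_+,v_+\rangle+2\alpha\langle u_-,v_-\rangle.$$

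All four terms are nonnegative, so

$$v_-=-\alpha u_+,\qquad u_-=-\alpha v_+. \tag{3.3}$$

Substituting $u=u_+-\alpha v_+$ and $v=v_+-\alpha u_+$ into (3.1) gives $x=u_+\in K$ and $y=v_+\in K$. Finally, $\langle x,y\rangle=-\alpha^{-1}\langle u_+,u_-\rangle=0$. $\square$

We turn to smoothness. The only nonpolynomial ingredient of $\Phi_\alpha$ is the map $S(x):=x_+^2$. We differentiate it by expanding $x_+\circ x_-=0$, much as Sun and Sun (2002) study the matrix absolute value through the equation $|X|^2=X^2$.

**Lemma 3.3** *The map $S$ is differentiable on $\mathcal J$, and $S'$ is globally Lipschitz. Each operator $S'(x)$ is self-adjoint, and $S'(x)e=2x_+$.*

**Proof.** Let $x=\sum_i\lambda_ic_i$. Let $W$ be the operator that multiplies $J_{ij}$ by

$$\frac{(\lambda_i)_++(\lambda_j)_+}{|\lambda_i|+|\lambda_j|}\in[0,1]\qquad(\text{with } 0/0:=0).$$

Then $\|W\|\le1$, and $WL(|x|)=L(x_+)$ by (2.2).

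Given $h$, put $p:=(x+h)_+-x_+$ and $n:=(x+h)_--x_-$. Then $p+n=h$, and $\|p\|,\|n\|\le\|h\|$ by Lemma 2.1. Expanding $(x_++p)\circ(x_-+n)=0$ gives

$$|x|\circ p=x_+\circ h+p\circ n.$$

Applying $W$ gives $x_+\circ p=WL(x_+)h+W(p\circ n)$. Since $S(x+h)-S(x)=2x_+\circ p+p^2$, we obtain

$$S(x+h)-S(x)=2WL(x_+)h+r(x,h),\qquad r(x,h):=2W(p\circ n)+p^2.$$

Here $\|r(x,h)\|\le3\kappa\|h\|^2$ for all $x$ and $h$. Therefore $S'(x)=2WL(x_+)$. This operator is a scalar on each $J_{ij}$, so it is self-adjoint, and $S'(x)e=2Wx_+=2x_+$.

For the Lipschitz property, note that

$$[S'(x+h)-S'(x)]k=r(x,h+k)-r(x,h)-r(x+h,k).$$

Letting $k$ range over $\|k\|=\|h\|$ yields $\|S'(x+h)-S'(x)\|\le18\kappa\|h\|$. $\square$

Strong semismoothness of $S'$ at the origin follows from homogeneity. Any other point is reduced to the origin by splitting off its nonzero eigenvalues. This kind of localization is familiar for matrix functions; see, e.g., Shapiro (2023).

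**Lemma 3.4** *The map $S'$ is strongly semismooth at every $x\in\mathcal J$.*

**Proof.** *Step 1: the origin.* We have $S'(th)=tS'(h)$ for $t\ge0$, so $S'$ is directionally differentiable at $0$. Also, $S''(h)h=S'(h)$ wherever $S'$ is differentiable. Taking limits and convex combinations gives $Vh=S'(h)$ for all $h$ and all $V\in\partial S'(h)$. Thus $S'(h)-S'(0)-Vh=0$.

*Step 2: the sign function.* By (2.2), an element $w$ has no zero eigenvalue exactly when $L(|w|)$ is invertible. Since $|w|$ is continuous in $w$ by Lemma 2.1, these elements form an open set $\Omega$. On $\Omega$, the map $w\mapsto|w|$ is a continuous solution $a$ of $a^2=w^2$, and the derivative $2L(a)$ of $a^2$ is invertible there. By the implicit function theorem, $|w|$ is $C^\infty$ on $\Omega$. Hence so is $\operatorname{sgn}w=L(|w|)^{-1}w$.

*Step 3: a general point.* Choose $\varepsilon>0$ smaller than the absolute value of every nonzero eigenvalue of $x$. Then $x\pm\varepsilon e\in\Omega$, so the maps

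$$R(z):=\tfrac12\,z^2\circ\big(e+\operatorname{sgn}(z-\varepsilon e)\big),\qquad Z(z):=\tfrac12\,z\circ\big(\operatorname{sgn}(z+\varepsilon e)-\operatorname{sgn}(z-\varepsilon e)\big)$$

are $C^\infty$ near $x$. For $z=\sum_i\mu_ic_i$ near $x$, no $\mu_i$ equals $\pm\varepsilon$, and

$$R(z)=\sum_{\mu_i>\varepsilon}\mu_i^2c_i,\qquad Z(z)=\sum_{|\mu_i|<\varepsilon}\mu_ic_i.$$

Hence $Z(x)=0$ and $S(z)=R(z)+S(Z(z))$. Differentiation gives

$$S'(z)=R'(z)+S'(Z(z))\,Z'(z).$$

By Step 1 and the chain rule of Section 2, $z\mapsto S'(Z(z))$ is strongly semismooth at $x$. The right side above is a $C^\infty$ function of the pair $(z,S'(Z(z)))$, so it is strongly semismooth at $x$ as well. $\square$

**Theorem 3.5** *Let $\alpha>0$, $\alpha\ne1$. Then $\Phi_\alpha$ is continuously differentiable on $\mathcal J\times\mathcal J$, and its Jacobian $\Phi_\alpha'=(D_x\Phi_\alpha,D_y\Phi_\alpha)$ is globally Lipschitz and strongly semismooth at every point. The partial Jacobians are self-adjoint and satisfy*

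$$
\begin{aligned}
D_x\Phi_\alpha(x,y)\,e&=y+\tfrac1\alpha\,[u_+-x-\alpha v_+]=-\tfrac1\alpha(\alpha v_++u_-),\\
D_y\Phi_\alpha(x,y)\,e&=x+\tfrac1\alpha\,[v_+-y-\alpha u_+]=-\tfrac1\alpha(\alpha u_++v_-).
\end{aligned}
\tag{3.4}
$$

**Proof.** We have $\Phi_\alpha=x\circ y+\frac1{2\alpha}\{S(u)+S(v)-x^2-y^2\}$, with $u$ and $v$ linear in $(x,y)$. Hence

$$D_x\Phi_\alpha=L(y)-\tfrac1\alpha L(x)+\tfrac1{2\alpha}S'(u)-\tfrac12S'(v).$$

Exchanging $x$ with $y$ and $u$ with $v$ gives $D_y\Phi_\alpha$. All the assertions now follow from Lemmas 3.3 and 3.4 and the chain rule. $\square$

**Remark.** Kong, Tunçel and Xiu derive the semismoothness assertion from the strong semismoothness of $x\mapsto x_+$. That fact applies directly to the vectors (3.4). As they point out, however, $S'(x)\ne2L(x_+)$ in general, so the full Jacobian operator calls for a further argument. Lemma 3.4 provides one.

## 4 Real-Valued Implicit Lagrangian

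Let $\varphi_\alpha:=\langle e,\Phi_\alpha\rangle$. Because the partial Jacobians are self-adjoint, the two vectors in (3.4) are $\nabla_x\varphi_\alpha$ and $\nabla_y\varphi_\alpha$. Up to the factor $-\alpha$, they are the elements that are squared in (3.2). This gives Theorems 4.1 and 4.3 of Kong, Tunçel and Xiu (2008) together.

**Corollary 4.1** *Let $\alpha>0$, $\alpha\neq1$. For all $x,y\in\mathcal J$,*

$$(\alpha^2-1)\,\varphi_\alpha(x,y)=\frac\alpha2\,\|\nabla\varphi_\alpha(x,y)\|^2+\langle u_+,v_+\rangle+\langle u_-,v_-\rangle. \tag{4.1}$$

*Consequently $\varphi_\alpha\ge0$ if $\alpha>1$, and $\varphi_\alpha\le0$ if $\alpha<1$. Each of the equations $\varphi_\alpha(x,y)=0$ and $\nabla\varphi_\alpha(x,y)=0$ is equivalent to (1.1).*

**Proof.** Take the inner product of (3.2) with $e$ and use (3.4). This gives (4.1), whose right side is a sum of nonnegative terms. Condition (1.1) implies $\varphi_\alpha=0$ by Theorem 3.2, and $\varphi_\alpha=0$ implies $\nabla\varphi_\alpha=0$ by (4.1). Finally, $\nabla\varphi_\alpha=0$ is the system (3.3), which was shown above to imply (1.1). $\square$

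## 5 Final Remarks

Theorems 3.2 and 3.5 contain the main result of Kong, Tunçel and Xiu (2008) for every Euclidean Jordan algebra and every positive $\alpha\ne1$. The proof of the C-function property uses only (2.1), the self-duality of $K$ and an expansion of squares. It needs no auxiliary optimization problem, no residual characterization, no common Jordan frame and no case distinction on $\alpha$. The results of that paper on stationary points of $\varphi_\alpha(x,F(x))$ and on error bounds are applications, and we have not revisited them.

Two ingredients of our argument appear there for other purposes. The products $\langle u_+,v_+\rangle$ and $\langle u_-,v_-\rangle$ occur in the proof of their Proposition 4.4(1), and an elimination like the one following (3.3) occurs in the proof of their Theorem 4.3. What is added here is the identity (3.2), which ties these quantities to $\Phi_\alpha$ itself. The derivative found in Lemma 3.3 agrees with the divided-difference formula of Sun and Sun (2008).
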